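# PAC-Causal Learnability: From One Square to the General Sufficient Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The general sufficient bound of Wei, Jha and Page gives a sample size at which a causal target can be learned to accuracy $\epsilon$ with probability $1-\delta$. Its proof runs a tournament of robust Hellinger tests, whose existence is imported from the theory of Le Cam and Birgé. We give a short, self-contained proof of the full theorem, with explicit constants. Our learner compares candidate densities $q,q'$ through the ratio $(\sqrt q+2\sqrt{q'})/(2\sqrt q+\sqrt{q'})$. Expanding one nonnegative square bounds the mean of this ratio under an arbitrary law, and Markov's inequality turns that bound into a learning guarantee. The same computation recovers the robust test, with Birgé's error exponent.

## 1 Introduction

An identified causal effect can still be hard to estimate from a finite sample. Wei et al. (2025) quantify the difficulty through Probably Approximately Correct Causal (PACC) learnability. Their main result, Theorem 1, bounds the sample size in terms of identification strength, target complexity and nuisance complexity. Their learner estimates the nuisance, forms a finite list of candidate laws, and chooses one.

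The choice is the hard step. Because the nuisance is estimated, the true law is only near a candidate. Maximum likelihood can then fail, since one observation outside the support of the best candidate eliminates it. Wei et al. handle this step by citing a robust testing theorem. We ask: **how little is needed to prove the bound when nothing is cited for this step?**

Several proofs of robust testing are known. They use a minimax argument for convex sets of laws, a majority vote over blocks, trigonometry on the sphere of root densities, or separate mean and variance estimates followed by Bernstein's inequality. Table 1 and Section 5 compare them.

Our argument uses none of these. For root densities $s,s'$, put
$$
g=\frac{s+2s'}{2s+s'},\qquad u=\frac{2s+s'}{3}.
$$
Then $(2-g)u=s$. Hence, for any density $p$, the inequality $(2-g)(\sqrt p-u)^2\ge0$ reads
$$
(2-g)\,p\ \ge\ 2s\sqrt p-su .
$$
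The right side integrates to a combination of Hellinger affinities. This bounds the mean of $g$, which is already the exponential moment of the statistic $\log g$.

The paper makes three contributions. It proves the general PACC bound from this inequality, under the original hypotheses. It supplies numerical values for the constants. It also derives, in a few lines, the testing theorem that the original proof cites.

## 2 PAC-Causal Learnability

The framework in this section is due to Wei et al. (2025). A model $m$ in a class $\mathcal M$ has an observational law $P_m$ on a space $\mathcal O$ and a target $\phi(m)$ in a metric space $(\Theta,\rho)$. We write $P_m=P_{\theta,\eta}$, where $\theta=\phi(m)$ and the nuisance $\eta$ lies in a metric space $(\mathcal H,d)$. The Hellinger metric $h$ is normalized by $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

**Definition 1 (PACC guarantee).** An $(\epsilon,\delta)$-PACC guarantee holds at sample size $n$ if some estimator $\widehat\theta$, computed from $n$ i.i.d. observations, satisfies
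$$
P_m^{\otimes n}\{\rho(\widehat\theta,\phi(m))>\epsilon\}\le\delta\qquad\text{for all }m\in\mathcal M .
$$

### 2.1 The Three Factors

**Causal identification strength.** The first factor records how close two laws can be when their targets are far apart. With $\inf\varnothing=1$, it is
$$
S_{\mathcal M}(\epsilon)=\inf\{h^2(P_m,P_{m'}):\ m,m'\in\mathcal M,\ \rho(\phi(m),\phi(m'))>\epsilon\}.
$$

**Target complexity.** Let $\mathcal P_\eta=\{P_{\theta,\eta}:\theta\in\Theta\}$. Let $N(r,\mathcal P_\eta,h)$ be the size of a smallest Hellinger $r$-cover of $\mathcal P_\eta$ with centres in $\mathcal P_\eta$. The second factor is
$$
C_{\mathrm{tar}}(\epsilon)=\sup_{\eta\in\mathcal H}\log N\bigl(c_0\sqrt{S_{\mathcal M}(\epsilon)},\mathcal P_\eta,h\bigr).
$$
Wei et al. leave $c_0$ as a sufficiently small universal constant. Here any $0<c_0\le1/12$ will do.

**Nuisance complexity.** The third factor concerns an estimator $\widehat\eta$ with values in $\mathcal H$. It is subject to a rate condition, a stability condition and a rate-regularity condition:
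$$
P_{\theta,\eta}^{\otimes n}\{d(\eta,\widehat\eta)>r_n(\delta)\}\le\delta, \tag{1}
$$
$$
h(P_{\theta,\eta},P_{\theta,\eta'})\le L_{\mathrm{nuis}}\,d(\eta,\eta'), \tag{2}
$$
$$
r_{\lfloor n/2\rfloor}(\delta/2)\le C_r\,r_n(\delta). \tag{3}
$$
These hold uniformly over the class, and $C_r>0$ is a universal constant.

As in Appendix C of Wei et al., the covers and the finite rule applied to them are assumed to be measurable in the data.

### 2.2 The General PACC Sufficient Bound

**Theorem 1 (General PACC sufficient bound).** *Let $\epsilon>0$ and $0<\delta\le1/8$. Suppose that every $(\theta,\eta)\in\Theta\times\mathcal H$ indexes a model in $\mathcal M$, that the nuisance and measurability conditions of Section 2.1 hold, and that $S_{\mathcal M}(\epsilon)>0$ and $C_{\mathrm{tar}}(\epsilon)<\infty$. Then an $(\epsilon,\delta)$-PACC guarantee holds at every $n$ for which*
$$
n\ge48\,\frac{C_{\mathrm{tar}}(\epsilon)+\log(1/\delta)}{S_{\mathcal M}(\epsilon)}
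\qquad\text{and}\qquad
L_{\mathrm{nuis}}\,r_n(\delta)\le\frac{\sqrt{S_{\mathcal M}(\epsilon)}}{12\,C_r}. \tag{4}
$$

This is Theorem 1 of Wei et al. with $C=48$ and $c_*=1/(12C_r)$. We keep their sample split and their cover, and replace the tournament by the rule of Section 3. Appendix A contains the entire proof.

## 3 Selection among Finitely Many Laws

**Setup.** Let $Q_1,\dots,Q_K$ be probability laws and put $\mu=Q_1+\dots+Q_K$. Fix finite nonnegative versions of the root densities $s_j=\sqrt{dQ_j/d\mu}$. With $0/0=1$, define
$$
g_{jk}=\frac{s_j+2s_k}{2s_j+s_k}.
$$
At every point, $1/2\le g_{jk}\le2$ and $g_{jk}g_{kj}=1$.

**Lemma 1 (Ratio inequality).** *For every probability law $P$ and all $j,k$,*
$$
\mathbb E_P\,g_{jk}\le1+2h^2(P,Q_j)-\tfrac13h^2(Q_j,Q_k).
$$

The law $P$ need not be dominated by $\mu$.

**Selection bound.** Given observations $O_1,\dots,O_N$, set
$$
L_{jk}=\frac1N\sum_{i=1}^N\log g_{jk}(O_i),
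\qquad
\widehat\jmath=\operatorname*{arg\,min}_{j}\ \max_k L_{jk}, \tag{5}
$$
with ties going to the smallest index. Note that $L_{jk}=-L_{kj}$. The rule uses only the values of the candidate densities at the observations. It needs no separation threshold and no distances between candidates.

**Proposition 1 (Selection bound).** *Let $O_1,\dots,O_N$ be i.i.d. from any law $P$. For each fixed $j$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,*
$$
h^2(Q_j,Q_{\widehat\jmath})\le12\,h^2(P,Q_j)+\frac{6\log(K/\gamma)}{N}.
$$

The two terms correspond to the two conditions in (4). The nuisance condition and the cover radius control the first, and the sample-size condition controls the second.

**Relation to classical selection theory.** The min–max form of (5), and the use of antisymmetry to analyze it, come from $\rho$-estimation (Baraud et al., 2017; Baraud and Birgé, 2018). Bounds like Proposition 1 are known with other constants, both there and for estimators built from tests (Birgé, 2006). The analysis of $\rho$-estimators requires a mean inequality, a second-moment inequality and a concentration theorem. For a finite list and the statistic $\log g_{jk}$, Lemma 1 and Markov's inequality replace all three.

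## 4 Robust Hellinger Testing

This section is not used in the proof of Theorem 1. It shows that the computation behind Lemma 1 also proves the result cited by Wei et al.

**Proposition 2 (Robust test; Birgé).** *Let $0<t<1/2$ and $D=h(Q_1,Q_2)$. With $0/0=1$, put*
$$
g=\frac{ts_1+(1-t)s_2}{(1-t)s_1+ts_2}.
$$
*Choose $Q_2$ if $\prod_{i=1}^Ng(O_i)\ge1$, and choose $Q_1$ otherwise. If the observations are i.i.d. from a law $P$ with $h(P,Q_j)\le tD$, where $j\in\{1,2\}$, then $Q_j$ is rejected with probability at most $\exp\{-N(1-2t)^2D^2\}$.*

Conversely, Theorem 1 contains a robust test as a special case, so any proof of it must establish or cite a result of this kind. Appendix B proves both statements.

**Relation to classical testing theory.** The radius and exponent in Proposition 2 are those of Birgé (2013, Corollary 1), as recorded in Birgé et al. (2015, Section 2.1). The idea of taking a ratio of two combinations of root densities is also Birgé's. His weights are $\sin(t\omega)$ and $\sin((1-t)\omega)$, where $\cos\omega=1-D^2$. An inequality of the same form as Lemma 1, for a ratio of that kind, appears in Ghosal and van der Vaart (2017, Appendix D). Our addition is the derivation: an affine function of the ratio equals $s_1/u$, where $u$ is its denominator, so one square bounds its mean. The combinations need not be normalized, and the angle $\omega$ never enters.

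## 5 Related Work

**Table 1.** Ways to control the comparison of two candidates when the true law is only near one of them.

| Route | Ingredients |
|---|---|
| Convex hypotheses | Convexity of Hellinger balls, a minimax theorem or closest pair, passage to product laws |
| Blocking | Tuned block length, tensorization, comparison with total variation, a test in each block, a binomial tail bound |
| Points on the Hellinger arc | Angle-dependent weights, trigonometric estimates, Markov's inequality |
| Bounded additive score | A mean bound, a variance bound, Bernstein's inequality |
| This paper | One square, Markov's inequality |

**Tests and covers.** Estimation by testing over a Hellinger cover originates with Le Cam (1973) and Birgé (1983), and the first three rows of Table 1 belong to that tradition. Ghosal and van der Vaart (2017) and Polyanskiy and Wu (2025, Chapter 32) give textbook accounts. Suresh (2021) follows the fourth route, as does the recent proof of Yang and Wu (2026, Lemma S3.7). Jiang et al. (2026) bound an exponential moment of a capped log-likelihood ratio using truncation, a change of measure and Young's inequality. Compton and Li (2026) analyze minimum-distance estimators through reverse data processing, at the cost of logarithmic factors.

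**The variational formula for the affinity.** The square we expand is the one behind the variational formula for the Hellinger affinity, which Baraud (2011) used to construct tests. Modak et al. (2025) expand such squares for Baraud's statistic and for a variant built on the Hellinger midpoint. In those arguments the square controls the mean of an additive statistic, and concentration is a separate step. Here it controls the mean of each factor in a product, so no variance estimate is needed.

## 6 Conclusion and Discussion

The general PACC bound follows from one pointwise inequality, Markov's inequality, a union bound and the triangle inequality. The hypotheses are those of the original theorem, and the constants are explicit. The generic bounds that Wei et al. deduce for instrumental variables and heterogeneous effects can therefore rest on this argument. Their sharper method-specific theorems have separate proofs, which we do not revisit.

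We chose the constants for easy arithmetic and do not claim that they are optimal. Like the original tournament, rule (5) makes a number of comparisons quadratic in the size of the cover.

## AI Use Statement

This paper, including its proofs, was written by an AI system.

---

# Supplementary Materials

## A Proof of the General PACC Sufficient Bound

**Proof of Lemma 1.** Put $f=2-g_{jk}\ge0$ and $u=(2s_j+s_k)/3$. Then $fu=s_j$ everywhere, including where $u=0$. Let $p$ be the density of the part of $P$ that is absolutely continuous with respect to $\mu$, so that $\int s_j\sqrt p\,d\mu=1-h^2(P,Q_j)$. Expanding $f(\sqrt p-u)^2\ge0$ gives $fp\ge2s_j\sqrt p-s_ju$. Therefore
$$
2-\mathbb E_P\,g_{jk}=\mathbb E_Pf\ \ge\ \int fp\,d\mu\ \ge\ 2\{1-h^2(P,Q_j)\}-\{1-\tfrac13h^2(Q_j,Q_k)\}.\qquad\square
$$

**Proof of Proposition 1.** Put $\xi=2h^2(P,Q_j)+\log(K/\gamma)/N$. By independence, Lemma 1 and $1+x\le e^x$,
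$$
\mathbb E\,e^{NL_{jk}}=(\mathbb E_P\,g_{jk})^N\le\frac\gamma K\exp\bigl[N\{\xi-\tfrac13h^2(Q_j,Q_k)\}\bigr].
$$
By Markov's inequality and a union bound, with probability at least $1-\gamma$ we have $L_{jk}\le\xi-\frac13h^2(Q_j,Q_k)$ for every $k$. On this event,
$$
\tfrac13h^2(Q_j,Q_{\widehat\jmath})-\xi\ \le\ -L_{j\widehat\jmath}\ =\ L_{\widehat\jmath j}\ \le\ \max_kL_{\widehat\jmath k}\ \le\ \max_kL_{jk}\ \le\ \xi .
$$
Thus $h^2(Q_j,Q_{\widehat\jmath})\le6\xi$. $\square$

**Proof of Theorem 1.** Write $S=S_{\mathcal M}(\epsilon)$. The learner computes $\widehat\eta$ from the first $\lfloor n/2\rfloor$ observations. It takes a $c_0\sqrt S$-cover $Q_k=P_{\theta_k,\widehat\eta}$, $1\le k\le K$, of $\mathcal P_{\widehat\eta}$, with $\log K\le C_{\mathrm{tar}}(\epsilon)$. It then applies (5) to the other $N\ge n/2$ observations and returns $\theta_{\widehat\jmath}$.

Let $P=P_{\theta,\eta}$ be the true law. By (1)–(4), with probability at least $1-\delta/2$,
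$$
h(P,P_{\theta,\widehat\eta})\le C_rL_{\mathrm{nuis}}\,r_n(\delta)\le\sqrt S/12 .
$$
Condition on a first half-sample for which this holds. The cover is now fixed, and since $c_0\le1/12$, some $j$ has $h(P,Q_j)\le\sqrt S/6$. Since $\delta\le1/8$, condition (4) also gives
$$
\log(2K/\delta)\le\tfrac43\{C_{\mathrm{tar}}(\epsilon)+\log(1/\delta)\}\le NS/18 .
$$
Apply Proposition 1 with $\gamma=\delta/2$. With conditional probability at least $1-\delta/2$,
$$
h^2(Q_j,Q_{\widehat\jmath})\le\frac S3+\frac S3<\Bigl(\frac56\Bigr)^2S,
\qquad\text{and hence}\qquad h(P,Q_{\widehat\jmath})<\sqrt S .
$$
Both $P$ and $Q_{\widehat\jmath}$ are laws of models in $\mathcal M$, with targets $\theta$ and $\theta_{\widehat\jmath}$. The definition of $S$ forces $\rho(\theta,\theta_{\widehat\jmath})\le\epsilon$. The total failure probability is at most $\delta$, whatever the true model. $\square$

## B Proofs for Robust Hellinger Testing

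**Proof of Proposition 2.** Suppose $h(P,Q_1)\le tD$. Put $u=(1-t)s_1+ts_2$ and $f=(1-t-tg)/(1-2t)$. Again $f\ge0$ and $fu=s_1$, so the square in the proof of Lemma 1 gives
$$
\mathbb E_Pf\ge2(1-t^2D^2)-(1-tD^2)=1+t(1-2t)D^2 .
$$
Since $g-1=-(1-2t)(f-1)/t$, this says $\mathbb E_P\,g\le1-(1-2t)^2D^2$. By Markov's inequality,
$$
P^{\otimes N}\Bigl\{\prod_{i=1}^Ng(O_i)\ge1\Bigr\}\le(\mathbb E_P\,g)^N\le\exp\{-N(1-2t)^2D^2\}.
$$
Exchanging $Q_1$ and $Q_2$ replaces $g$ by $1/g$ and gives the other case. $\square$

**Theorem 1 contains a robust test.** Suppose $D=h(Q_1,Q_2)>0$, and let $B_j$ be the closed Hellinger ball of radius $D/14$ about $Q_j$. Take $\Theta=\{1,2\}$ with the usual distance, $\mathcal H=B_1\times B_2$, and $P_{\theta,\eta}=\eta_\theta$. Let $d$ be the larger of the two coordinatewise Hellinger distances.

The constant estimator $\widehat\eta=(Q_1,Q_2)$ satisfies (1)–(3) with $r_n(\delta)=D/14$ and $L_{\mathrm{nuis}}=C_r=1$. Moreover, $\sqrt{S_{\mathcal M}(1/2)}\ge6D/7$ and $C_{\mathrm{tar}}(1/2)\le\log2$, so the second condition in (4) holds. For $\delta\le1/8$, Theorem 1 with $\epsilon=1/2$ therefore gives a test between $B_1$ and $B_2$ with error at most $\delta$ from $O(\log(1/\delta)/D^2)$ observations. $\square$
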